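# Which Sets Are Clarke and Michel–Penot Subdifferentials of an Infimal Convolution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the infimal convolution of two lower semicontinuous functions on a Banach space be Lipschitz near a point and stably well-posed there. Its Michel–Penot subdifferential then contains a common Clarke subgradient of the data at every minimizer. Moreover, every extreme point of its Michel–Penot or Clarke subdifferential is such a common subgradient. Our main result is the converse: in every nonzero Banach space, any two nested weak\* compact convex sets with these properties occur. The subdifferentials of the data may be prescribed, upper semicontinuously, over any totally disconnected compact metrizable space, in particular over any finite set. We also give a version of the extreme point rule without attainment and a version without Lipschitz continuity. Finally, we characterize the Lipschitz kernels for which the Clarke derivative is always computed from approximate minimizers. These results correct and strengthen a theorem of Hantoute and Zakaryan.

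*Keywords:* Infimal convolution, Clarke subdifferential, Michel–Penot subdifferential, well-posedness, minimal time function.

*2020 Mathematics Subject Classification:* 49J52, 49J50, 90C31.

## 1. Introduction

Hantoute and Zakaryan [7], extending work of Cibulka and Fabian [5] on the squared norm, studied the infimal convolution

$$\varphi(x):=(f\Box g)(x)=\inf_{z\in X}\{f(z)+g(x-z)\}$$

of two proper lower semicontinuous functions on a Banach space $X$. Let $\Pi(x)$ be the set of minimizers, and for $z\in\Pi(x)$ let

$$\Delta(z):=\partial_Cf(z)\cap\partial_Cg(x-z)$$

be the set of common Clarke subgradients. Their main result [7, Theorem 3.3] assumes that $f$ is Lipschitz around the approximate minimizers. It states that the Michel–Penot subdifferential $\partial_{MP}\varphi(x)$ meets $\partial_Cf(z)$ for each $z\in\Pi(x)$, and that well-posedness gives $\partial_C\varphi(x)\subset\Delta(z)$ for some $z\in\Pi(x)$. It also contains differentiability criteria, and a formula for the Clarke derivative when $f$ is uniformly Gâteaux differentiable.

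The inclusion can fail when there are two minimizers (Example 3.1). The known substitute is

$$\partial_C\varphi(x)\subset\overline{\operatorname{co}}^*\bigcup_{z\in\Pi(x)}\Delta(z).\tag{1}$$

Estimates of this type go back to [8]. In general Banach spaces, (1) follows from Bouza, Quintana and Tammer [4, Lemma 3.6] when $\varphi$ and the data are locally Lipschitz and $\Pi$ is inner semicompact and closed. Finer upper estimates, using limiting or approximate subdifferentials, appear in [10, 11, 13, 15]. Such estimates do not tell which sets can actually occur.

We answer this question. If $\varphi$ is Lipschitz near $x$ and stably well-posed at $x$ (Definition 2.1), then $M:=\partial_{MP}\varphi(x)$ and $D:=\partial_C\varphi(x)$ satisfy

$$M\cap\Delta(z)\ne\emptyset\ \text{ for all }z\in\Pi(x),\qquad \operatorname{ext}M\cup\operatorname{ext}D\subset\bigcup_{z\in\Pi(x)}\Delta(z).\tag{2}$$

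Theorem 4.1 shows that, apart from $M\subset D$, **there is no other relation**. It realizes every configuration satisfying (2) in which the subdifferentials of the data depend upper semicontinuously on a point of a totally disconnected compact metrizable space. For Lipschitz data this covers every family of subdifferentials arising from a well-posed problem (Corollary 4.2). Thus (2) is the strongest possible conclusion in terms of these sets. Realization theorems are known for the subdifferential of a single function [3], but we know of none for this calculus rule.

We also weaken the hypotheses of [7, Theorem 3.3]. When $\varphi$ is Lipschitz, a limiting form of the extreme point rule holds with no attainment and no well-posedness (Theorem 3.2). Under stable well-posedness, a normal cone form holds with no Lipschitz assumption (Theorem 3.4). Uniform Gâteaux differentiability is replaced by a one-sided condition which, for globally Lipschitz $f$, is also necessary (Theorem 3.5).

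Section 2 contains the tools, Section 3 the direct results, and Section 4 the converse. Section 5 treats minimal time functions.

## 2. Notation and preliminary results

Throughout, $X\neq\{0\}$ is a real Banach space, $f,g\colon X\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous (lsc), and $\varphi=f\Box g$. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, and $B(a,r):=a+r\mathbb B$. We write $d_S$ for the distance to $S$, $\sigma_C$ for the support function of $C\subset X^*$, and $C^\varepsilon:=C+\varepsilon\mathbb B^*$. Put

$$\Pi_\varepsilon(x):=\{z: f(z)+g(x-z)\le\varphi(x)+\varepsilon\},\qquad S_\varepsilon(x):=\bigcup_{x'\in B(x,\varepsilon)}\Pi_\varepsilon(x').$$

The Clarke subdifferential $\partial_Cf(z)$ consists of the continuous linear minorants of

$$f^\uparrow(z;h):=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to z,\ f(y)\to f(z)\\ t\downarrow0}}\ \inf_{\|v-h\|\le\varepsilon}\frac{f(y+tv)-f(y)}t .$$

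This function of $h$ is sublinear whenever it does not take the value $-\infty$ [14]. If $\varphi$ is Lipschitz near $x$, then $\partial_C\varphi(x)$ and $\partial_{MP}\varphi(x)$ are nonempty, weak\* compact and convex, with respective support functions [6, 12]

$$\varphi^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+th)-\varphi(y)}t,\qquad
\varphi^\diamond(x;h):=\sup_{v\in X}\limsup_{t\downarrow0}\frac{\varphi(x+tv+th)-\varphi(x+tv)}t .$$

They are singletons exactly when $\varphi$ is strictly Hadamard differentiable and Gâteaux differentiable at $x$, respectively. We use the basic Clarke calculus of [6, Chapter 2]. This includes Lebourg's mean value theorem, the sum rule when one summand is Lipschitz, and the fact that the normal cone $N_C(S;a)$ is the weak\* closure of $\mathbb R_+\partial_Cd_S(a)$.

**Definition 2.1.** Let $\varphi(x)\in\mathbb R$. We say that $\varphi$ is *stably well-posed* at $x$ if every sequence $(z_n,w_n)$ with

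$$z_n+w_n\to x,\qquad \limsup\big(f(z_n)+g(w_n)\big)\le\varphi(x)\tag{3}$$

has a convergent subsequence. It is *well-posed* at $x$ if this is required only when $z_n+w_n=x$.

The first notion is a form of Zolezzi's extended well-posedness [16]. By lower semicontinuity, the limit of such a subsequence is $(z,x-z)$ with $z\in\Pi(x)$, and along it $f(z_n)\to f(z)$ and $g(w_n)\to g(x-z)$. Hence stable well-posedness implies that $\varphi$ is lsc at $x$, that $\Pi(x)$ is compact, and that $d_{\Pi(x)}(z_\alpha)\to0$ for every net satisfying (3). Every such net therefore has a subnet with the convergence properties just listed.

The standing hypothesis of [7, Theorem 3.3], with finiteness made explicit, is:

**(H)** $\varphi$ is finite near $x$, and $f$ is Lipschitz on $S_\varepsilon(x)+\varepsilon\mathbb B$ for some $\varepsilon>0$.

**Lemma 2.2.** *Under* (H), *$\varphi$ is Lipschitz near $x$. If it is also well-posed at $x$, then it is stably well-posed at $x$.*

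*Proof.* The first assertion is [7, Proposition 3.1]. Let (3) hold and put $x_n=z_n+w_n$. For large $n$ we have $z_n\in\Pi_\varepsilon(x_n)$, so $f(z_n+x-x_n)-f(z_n)\to0$. Well-posedness now applies to the pairs $(z_n+x-x_n,w_n)$. □

The next lemma uses finite-dimensional subspaces in the manner of Ioffe's approximate subdifferential [9].

**Lemma 2.3.** *Let $\varphi$ be $L$-Lipschitz near $x$, let $D$ be $\partial_C\varphi(x)$ or $\partial_{MP}\varphi(x)$, and let $p\in\operatorname{ext}D$. For every finite-dimensional subspace $E$ and every $\eta>0$ there are $u\in B(x,\eta)$ and $t\in(0,\eta)$ such that*

$$\varphi(u+v)\ge\varphi(u)+\langle p,v\rangle-2Ld_E(v)-\eta t\quad\text{for all }v\in t\mathbb B.\tag{4}$$

*Proof.* Call $p\in D$ *good for $E$* if for every $\eta>0$ there are $u\in B(x,\eta)$ and $t\in(0,\eta)$ with

$$\varphi(u+e)\ge\varphi(u)+\langle p,e\rangle-\eta t\quad\text{for all }e\in E\cap2t\mathbb B.$$

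For small $\eta$ this implies (4), by taking for $e$ a point of $E$ nearest to $v$. The elements good for $E$ form a weak\* closed set, which decreases as $E$ grows. Let $G$ be the intersection of these sets. By Milman's theorem it suffices to show that $\sigma_G=\sigma_D$.

Fix $h\in X$ and $\gamma>0$. Choose $x_n\to x$ and $t_n\downarrow0$ such that the functions

$$\psi_n(v):=t_n^{-1}\big(\varphi(x_n+t_nv)-\varphi(x_n)\big)$$

satisfy $\lim\psi_n(h)>\sigma_D(h)-\gamma$. In the Michel–Penot case take $x_n=x+t_nv_0$ with $v_0$ fixed. Let $\psi$ be the limit of $\psi_n$ along a free ultrafilter. The convergence is uniform on compact sets, and in both cases $\psi(v+v')-\psi(v)\le\sigma_D(v')$ for all $v,v'$.

Let $E\ni h$. Since $\psi(h)-\psi(0)>\sigma_D(h)-\gamma$, the theorems of Rademacher and Fubini give a point $v_E\in E$ at which $\psi|_E$ has a derivative $\lambda$ with $\lambda(h)>\sigma_D(h)-\gamma$. As $\lambda\le\sigma_D$ on $E$, it extends to some $p_E\in D$.

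Given $\eta>0$, choose $\rho>0$ such that $\psi(v_E+e)\ge\psi(v_E)+\lambda(e)-\eta\rho/2$ for $e\in E\cap2\rho\mathbb B$. Taking $u=x_n+t_nv_E$ and $t=\rho t_n$ for a suitable large $n$ shows that $p_E$ is good for $E$. A weak\* cluster point $p$ of the net $(p_E)$ belongs to $G$ and satisfies $\langle p,h\rangle\ge\sigma_D(h)-\gamma$. □

## 3. Subgradients and differentiability of the infimal convolution

We first show that assertions (iii), (v) and (vi) of [7, Theorem 3.3] need a correction.

**Example 3.1.** On $\mathbb R$ let $f=|\cdot|$ and $g=2d_{\{-1,1\}}$. Then $\varphi=d_{\{-1,1\}}$ is well-posed at $0$, with $\Pi(0)=\{-1,1\}$ and $\partial_C\varphi(0)=[-1,1]$, whereas $\partial_Cf(\pm1)=\{\pm1\}$. So $\partial_C\varphi(0)$ lies in no single $\Delta(z)$. Also, $\varphi$ is not differentiable at $0$, although $f$ is smooth at both minimizers. Exchanging $f$ and $g$ disproves (vi).

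Suppose that $\varphi$ is $L$-Lipschitz near $x$. Let $\Lambda_\varepsilon(x)$ be the set of $q\in3L\mathbb B^*$ for which there are $z,w$ with

$$\|z+w-x\|\le\varepsilon,\qquad f(z)+g(w)\le\varphi(x)+\varepsilon,\qquad q\in(\partial_Cf(z))^\varepsilon\cap(\partial_Cg(w))^\varepsilon,$$

and put $\Lambda(x):=\bigcap_{\varepsilon>0}\operatorname{cl}^*\Lambda_\varepsilon(x)$.

**Theorem 3.2.** *Assume that $\varphi$ is Lipschitz near $x$, and let $D$ be $\partial_C\varphi(x)$ or $\partial_{MP}\varphi(x)$. The following assertions hold.*

(i) *$\operatorname{ext}D\subset\Lambda(x)$, and hence $D=\overline{\operatorname{co}}^*(D\cap\Lambda(x))$.*

(ii) *If $\Lambda(x)$ is a singleton, then $\varphi$ is strictly Hadamard differentiable at $x$. If $\operatorname{diam}\Lambda_\varepsilon(x)\to0$ as $\varepsilon\downarrow0$, then it is strictly Fréchet differentiable at $x$.*

(iii) *$\partial_{MP}\varphi(x)\cap\Delta(z)\ne\emptyset$ for every $z\in\Pi(x)$.*

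(iv) *If $\varphi$ is stably well-posed at $x$, then every extreme point of $D$ lies in $\Delta(z)$ for some $z\in\Pi(x)$. Hence*

$$D=\overline{\operatorname{co}}^*\bigcup_{z\in\Pi(x)}\big(D\cap\Delta(z)\big).$$

(v) *If $\varphi$ is stably well-posed at $x$ and $\Delta(z)=\{\zeta_z\}$ for every $z\in\Pi(x)$, then*

$$\partial_C\varphi(x)=\partial_{MP}\varphi(x)=\overline{\operatorname{co}}^*\{\zeta_z:z\in\Pi(x)\}.$$

*In this case Gâteaux differentiability at $x$, strict Hadamard differentiability at $x$, and constancy of $\zeta_z$ are equivalent.*

*Proof.* Let $p\in\operatorname{ext}D$. For each $E$ and $\eta\in(0,1)$, take $u,t$ from Lemma 2.3 and choose $z_0,w_0$ with

$$z_0+w_0=u,\qquad f(z_0)+g(w_0)\le\varphi(u)+\eta t.\tag{5}$$

To prove (i), put $\theta:=2Ld_E-p$ and $\Phi(z,w):=f(z)+g(w)+\theta(z+w-u)$, and equip $X\times X$ with the sum norm. By (4), $\Phi\ge\varphi(u)-\eta t$ on the ball of radius $t$ about $(z_0,w_0)$. Ekeland's principle gives $(z,w)$ within $t/2$ of the center such that $\Phi(z,w)\le\Phi(z_0,w_0)$ and $(z,w)$ is a local minimizer of $\Phi+4\eta\|\cdot-(z,w)\|$.

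Let $F(z',w'):=f(z')+g(w')$. The sum rule yields

$$q\in-\partial\theta(z+w-u)\subset p+(E^\perp\cap2L\mathbb B^*)$$

and $(p_1,p_2)\in\partial_CF(z,w)$ with $\|p_i-q\|\le4\eta$. Since $f$ and $g$ are lsc, convergence of $(z',w',F(z',w'))$ to $(z,w,F(z,w))$ forces $f(z')\to f(z)$. Thus $F^\uparrow((z,w);(h,0))\le f^\uparrow(z;h)$, and $p_1\in\partial_Cf(z)$. Likewise $p_2\in\partial_Cg(w)$.

Moreover, $\|z+w-x\|\le2\eta$ and $F(z,w)\le\varphi(x)+(2L+1)\eta$ for small $\eta$. So, for any given $\varepsilon$ and $E$, a small $\eta$ produces $q\in\Lambda_\varepsilon(x)$ agreeing with $p$ on $E$. Hence $p\in\Lambda(x)$, and the Krein–Milman theorem completes (i).

The first part of (ii) follows from (i). For $x'$ close enough to $x$ we have $\Lambda_{\varepsilon/2}(x')\subset\Lambda_\varepsilon(x)$, so $\partial_C\varphi(x')\subset\overline{\operatorname{co}}^*\Lambda_\varepsilon(x)$. This hull has the same diameter as $\Lambda_\varepsilon(x)$, and Lebourg's theorem gives the second part.

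For (iii), put $w=x-z$. For all $v,v'$,

$$f(z+tv)-f(z)+g(w+tv')-g(w)\ge\varphi(x+tv+tv')-\varphi(x).$$

Taking $v'=0$ or $v=0$ shows that $f^\uparrow(z;\cdot)$ and $g^\uparrow(w;\cdot)$ never equal $-\infty$. In general we obtain

$$f^\uparrow(z;h)+g^\uparrow(w;h')\ge-\varphi^\diamond(x;-h-h').$$

The left side is sublinear in $(h,h')$, and the right side is superlinear and continuous. The sandwich theorem places some $(p_1,p_2)\in X^*\times X^*$ between them. Then $p_1\in\partial_Cf(z)$ and $p_2\in\partial_Cg(w)$. The choice $h'=-h$ gives $p_1=p_2$, and $h'=0$ gives $p_1\in\partial_{MP}\varphi(x)$.

For (iv), regard the pairs in (5) as a net indexed by $(E,\eta)$. It satisfies (3), so a subnet converges to $(z,x-z)$ with $z\in\Pi(x)$, together with the values of $f$ and $g$. By (4) and (5),

$$f(z_0+tv)-f(z_0)\ge t\big(\langle p,v\rangle-2Ld_E(v)-2\eta\big)\quad\text{for }v\in\mathbb B.$$

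Any $h$ with $\|h\|<1$ eventually belongs to $E$. Therefore $f^\uparrow(z;h)\ge\langle p,h\rangle-3L\varepsilon$ for all small $\varepsilon$, and so $p\in\partial_Cf(z)$. The same argument gives $p\in\partial_Cg(x-z)$.

Assertion (v) follows from (iii) and (iv). □

**Remark 3.3.** By Lemma 2.2, assertions (iii), (iv) and (v) strengthen or correct parts (i), (iii), (v) and (vi) of [7, Theorem 3.3]. Under the hypotheses of part (iv) of that theorem, $\Lambda_\varepsilon(x)$ shrinks in norm to $f'(z)$, so that part is contained in (ii).

The use of Ekeland's principle in the absence of minimizers is standard; see [13, Lemmas 5.3 and 5.4] for Fréchet subgradients. The Clarke case of (iv) and the next theorem are close to what the estimates in [10, 11, 15] give after convexification, and we claim little novelty for them.

**Theorem 3.4.** *Assume only that $\varphi(x)\in\mathbb R$ and that $\varphi$ is stably well-posed at $x$. Then $N:=N_C(\operatorname{epi}\varphi;(x,\varphi(x)))$ satisfies*

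$$N=\overline{\operatorname{co}}^*\bigcup_{z\in\Pi(x)}\Big[N\cap N_C\big(\operatorname{epi}f;(z,f(z))\big)\cap N_C\big(\operatorname{epi}g;(x-z,g(x-z))\big)\Big].$$

*In particular, $\partial_C\varphi(x)\subset\Delta(z)$ if $\Pi(x)=\{z\}$.*

*Proof.* Let $A=\operatorname{epi}f$, $A'=\operatorname{epi}g$ and $\bar x=(x,\varphi(x))$. Since $A+A'\subset\operatorname{epi}\varphi\subset\operatorname{cl}(A+A')$, we have $d_{\operatorname{epi}\varphi}=d_A\Box d_{A'}$. The minimizers of this convolution at $\bar x$ are the points $(z,f(z))$ with $z\in\Pi(x)$.

It is stably well-posed at $\bar x$. Indeed, after a perturbation tending to zero, a sequence as in (3) consists of points $(z_n,a_n)\in A$ and $(w_n,b_n)\in A'$ with $z_n+w_n\to x$ and $a_n+b_n\to\varphi(x)$. Along a subsequence $z_n\to z\in\Pi(x)$. Lower semicontinuity then forces $a_n\to f(z)$ and $b_n\to g(x-z)$.

Apply Theorem 3.2(iv) to $d_A\Box d_{A'}$ and pass to the generated weak\* closed cones. The last assertion follows by considering normals of the form $(p,-1)$. □

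We turn to the formula in [7, Theorem 3.3(vii)]. Under (H), define

$$\Gamma(x;h):=\lim_{\varepsilon\downarrow0}\ \sup_{z\in S_\varepsilon(x)}f^\circ(z;h).$$

We say that $f$ satisfies **(R)** on $S$ if, for every $h\in X$ and $\delta>0$, there is $\tau\in(0,\delta)$ such that each $z\in S$ admits $t\in[\tau,\delta]$ with

$$f(z)-f(z-th)\ge t\big(f^\circ(z;h)-\delta\big).$$

**Theorem 3.5.** (i) *Assume* (H), *and let $f$ satisfy* (R) *on $S_{\varepsilon'}(x)$ for some $\varepsilon'\in(0,\varepsilon]$. Then $\varphi^\circ(x;\cdot)=\varphi^\diamond(x;\cdot)=\Gamma(x;\cdot)$.*

(ii) *Let $f$ be Lipschitz on $X$. Then $f$ satisfies* (R) *on $X$ if and only if $\varphi^\circ(x;\cdot)=\Gamma(x;\cdot)$ for every Lipschitz $g$ and every $x$ with $\varphi(x)\in\mathbb R$.*

*Proof.* (i) Each $q\in\Lambda_\eta(x)$ satisfies $\langle q,h\rangle\le f^\circ(z;h)+\eta\|h\|$ for some $z\in S_{(L+1)\eta}(x)$. Theorem 3.2(i) therefore gives $\varphi^\circ(x;h)\le\Gamma(x;h)$.

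Choose $x_j\to x$, $\eta_j\downarrow0$ and $z_j\in\Pi_{\eta_j}(x_j)$ with $f^\circ(z_j;h)\to\Gamma(x;h)$. For small $\delta$, condition (R) supplies $t_j\in[\tau,\delta]$ such that

$$\varphi(x_j)-\varphi(x_j-t_jh)\ge f(z_j)-f(z_j-t_jh)-\eta_j\ge t_j\big(f^\circ(z_j;h)-\delta\big)-\eta_j .$$

A cluster point $t\in(0,\delta]$ of $(t_j)$ satisfies $\varphi(x)-\varphi(x-th)\ge t(\Gamma(x;h)-\delta)$. Letting $\delta\downarrow0$ gives $\varphi^\diamond(x;h)\ge\Gamma(x;h)$.

(ii) Sufficiency follows from (i). Suppose that $f$ is $L$-Lipschitz and that (R) fails. Then there are $h$, $\delta$, $\tau_n\downarrow0$ and $z_n$ such that

$$f(z_n)-f(z_n-th)<t\big(f^\circ(z_n;h)-\delta\big)\quad\text{for }t\in[\tau_n,\delta].$$

We may assume that $f^\circ(z_n;h)\to c$ and $f^\circ(z_n;h)\le c+\delta/3$. With $b:=c-\delta/3$ and $\kappa_n:=\tau_n(L\|h\|+|b|+\delta)$, we get

$$f(z_n-th)-f(z_n)+tb+\kappa_n\ge t\delta/3\quad\text{for all }t\in[0,\delta].$$

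Define

$$g(w):=\inf_{n,\ t\in[0,\delta]}\big\{\kappa_n-f(z_n)+tb+L\|w+z_n-th\|\big\}.$$

Then $g(w)\ge-f(-w)$, so $g$ is finite and Lipschitz, and

$$\varphi(y)=\inf_{n,\ t\in[0,\delta]}\big\{f(y+z_n-th)-f(z_n)+tb+\kappa_n\big\}.$$

Thus $\varphi(0)=0$ and $z_n\in\Pi_{\kappa_n}(0)$, whence $\Gamma(0;h)\ge c$.

Each term of the last infimum is at least $t\delta/3-L\|y\|$, while $\varphi(y)\le L\|y\|$. So for $y$ near $0$ only the values $t\le\delta/2$ matter. Replacing $t$ by $t+s$ gives $\varphi(y+sh)\le\varphi(y)+sb$ for $0<s\le\delta/2$. Hence $\varphi^\circ(0;h)\le b<\Gamma(0;h)$. □

**Remark 3.6.** Suppose that (H) holds and that $f$ is uniformly Gâteaux differentiable on $S_\varepsilon(x)$. For small $\varepsilon'$, the set $S_{\varepsilon'}(x)$ lies in the interior of $S_\varepsilon(x)$. There $\langle f'_G(\cdot),h\rangle$ is continuous and hence equals $f^\circ(\cdot;h)$. So (R) holds on $S_{\varepsilon'}(x)$, and we recover [7, Theorem 3.3(vii)]; for distance functions see also [1, 2]. Condition (R) does not require differentiability: every concave Lipschitz function satisfies it.

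## 4. The converse theorem

We now show that (2) cannot be improved. The semicontinuity assumption below is automatic when $K$ is finite. It also holds for the subdifferentials of locally Lipschitz data.

**Theorem 4.1.** *Let $K$ be a nonempty totally disconnected compact metrizable space. Let $P,Q\colon K\rightrightarrows X^*$ have nonempty weak\* closed convex values, and assume that $k\mapsto\sigma_{P(k)}(h)$ and $k\mapsto\sigma_{Q(k)}(h)$ are upper semicontinuous for each $h\in X$. For nonempty weak\* compact convex sets $M\subset D$, the following are equivalent.*

(a) *$M\cap P(k)\cap Q(k)\neq\emptyset$ for every $k\in K$, and*

$$\operatorname{ext}M\cup\operatorname{ext}D\subset\bigcup_{k\in K}\big(P(k)\cap Q(k)\big).$$

(b) *There are continuous $f,g\colon X\to\mathbb R$ such that $\varphi=f\Box g$ is Lipschitz near $0$ and stably well-posed at $0$, and a homeomorphism $k\mapsto z_k$ of $K$ onto $\Pi(0)$, with*

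$$\partial_Cf(z_k)=P(k),\quad\partial_Cg(-z_k)=Q(k),\quad\partial_{MP}\varphi(0)=M,\quad\partial_C\varphi(0)=D.$$

*If $P$ (respectively $Q$) has bounded range, then $f$ (respectively $g$) in* (b) *can be taken Lipschitz on $X$.*

*Proof.* Theorem 3.2(iii)–(iv) gives (b) ⇒ (a). Assume (a). We first build a pair whose convolution is known explicitly and produces $M$. We then lower both functions on small balls to produce $D$. Finally we raise them on other balls to produce $P$ and $Q$.

Call a function $\phi$ *$C$-Lipschitz* on a convex set if $\phi(y')-\phi(y)\le\sigma_C(y'-y)$ there. This property is preserved by maxima, minima and pointwise limits. It is also preserved if $\phi$ is replaced, on a closed ball inside the set, by a $C$-Lipschitz function with the same values on the sphere. To see this, split a segment at the sphere.

Put $L:=1+\sup_{p\in D}\|p\|$ and $\varepsilon_n:=2^{-n}$. Take successively finer finite clopen partitions of $K$ with mesh tending to zero, the first being $\{K\}$. The members of the $n$th partition are the *cells of level $n$*. Cells of different levels are regarded as distinct, and $|s|$ denotes the level of $s$. The *children* of $s$ are the cells of the next level contained in it. Set

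$$P_s:=\overline{\operatorname{co}}^*\bigcup_{k\in s}P(k),\quad Q_s:=\overline{\operatorname{co}}^*\bigcup_{k\in s}Q(k),\quad M_s:=M\cap P_s\cap Q_s,\quad D_s:=D\cap P_s\cap Q_s .$$

By (a) we can pick $m_s\in M_s$, and $\sigma_M=\max_{|s|=n}\sigma_{M_s}$ for every $n$. Upper semicontinuity gives $\inf_{s\ni k}\sigma_{P_s}=\sigma_{P(k)}$, and likewise for $Q$. Below, $n=|s|$ unless stated otherwise.

*Step 1: nested balls.* We construct balls $B_s=B(c_s,R_n)$, $U_s=B(u_s,\rho_n)$ and $V_s=B(v_s,\rho_n)$, with $R_n\le\varepsilon_n$, and an $L$-Lipschitz function $\ell$ on $X$. They will have the following properties.

- The balls $U_s$, $V_s$ and $B_{s'}$, where $s'$ runs over the children of $s$, are pairwise disjoint and lie in $B(c_s,R_n/2)$.
- The function $\ell$ is $M_s^{\varepsilon_n}$-Lipschitz on $B_s$.
- For $\|y\|\le\rho_n$,

$$\ell(u_s+y)=\ell(u_s)-\sigma_{M_s}(-y)-\varepsilon_n\|y\|.\tag{6}$$

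Start with $B_K=B(0,1/2)$ and $\ell_1=m_K$. Suppose that $\ell_n$ is affine with slope $m_s$ on each $B_s$ of level $n$. Inside $B(c_s,R_n/2)$ choose disjoint closed balls of a common radius $\lambda$, with centers $u_s$, $v_s$ and $c_{s'}$. On $B(u_s,\lambda)$ replace $\ell_n(y)$ by

$$\max\big\{\ell_n(y),\ \ell_n(u_s)+\varepsilon_n\lambda/2-\sigma_{M_s}(u_s-y)-\varepsilon_n\|u_s-y\|\big\}.$$

On $B(c_{s'},\lambda)$ add $\chi(\|y-c_{s'}\|)\langle m_{s'}-m_s,y-c_{s'}\rangle$. Here $\chi$ is a $C^1$ function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[\lambda/2,\infty)$, with $|r\chi'(r)|\le\varepsilon_n/(2L)$. It exists because $\int_0^{\lambda/2}dr/r=\infty$. On this ball the new Clarke subgradients lie in $[m_s,m_{s'}]+\varepsilon_n\mathbb B^*$.

The resulting function $\ell_{n+1}$ is $M_s^{\varepsilon_n}$-Lipschitz on $B_s$. For small $\rho_n$ and $R_{n+1}$, it satisfies (6) and is affine with slope $m_{s'}$ on $B_{s'}$. The uniform limit $\ell$ of the functions $\ell_n$ has the required properties.

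Let $z_k$ be the point of $\bigcap_{s\ni k}B_s$. Then $k\mapsto z_k$ is a homeomorphism onto a compact set $Z$. The balls $U_s$ and $V_s$, over all cells, are pairwise disjoint and miss $Z$. Those that meet a given $B_s$ belong to $s$ or to its descendants.

*Step 2: an explicit convolution.* Choose $r_n>0$ with

$$\sqrt{2Lr_n}+4r_n\le\tfrac12\min\{\rho_n,R_{n+2}\},\qquad r_{n+1}\le\frac{\varepsilon_nr_n}{16L}.\tag{7}$$

Let $\alpha$ be the continuous convex function on $[0,r_1]$ with $\alpha(0)=0$ and slope $\varepsilon_n$ on $[r_{n+1},r_n]$. Put $\omega_n:=\varepsilon_nr_{n+1}-\alpha(r_{n+1})$. Since $0\le\alpha(r_{n+1})\le\varepsilon_{n+1}r_{n+1}$, we have $16Lr_{n+2}\le\omega_n\le r_{n+1}$, so $(\omega_n)$ decreases to $0$. For $r\in[r_{n+1},r_n]$ and every $m$,

$$\alpha(r)=\varepsilon_nr-\omega_n,\qquad\alpha(r)\ge\varepsilon_mr-\omega_m,\qquad\alpha(r)\ge\varepsilon_{n+1}(r-r_{n+2})\ge\varepsilon_{n+2}r.\tag{8}$$

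Define

$$\omega(y):=\min\Big\{1,\ \inf_s\big(\omega_{|s|}+\|y-u_s\|^2\big)\Big\}.$$

The function $\sqrt\omega$ is $1$-Lipschitz and is at most $2R_n$ on $B_s$. Hence $\omega$ is Lipschitz on $X$ and $4\varepsilon_n$-Lipschitz on $B_s$. It vanishes on $Z$, and $\omega(y_j)\to0$ implies $d_Z(y_j)\to0$. Moreover,

$$\omega(u_s)=\omega_n,\qquad\omega\ge\omega_n\ \text{ on }B(u_s,\rho_n/2).\tag{9}$$

Indeed, terms of level at most $n$ are at least $\omega_n$. The other centers lie outside $U_s$, and $\rho_n^2/4\ge\omega_n$.

Set

$$f_0:=\ell,\qquad g_0(w):=\omega(-w)-\ell(-w),\qquad\psi(x):=-\sigma_M(-x)-\alpha(\|x\|).$$

Then $f_0$ on $B_s$ and $g_0$ on $-B_s$ are $M_s^{5\varepsilon_n}$-Lipschitz, and $|\psi(x)|\le L\|x\|$. We claim that

$$f_0(y+x)+g_0(-y)=\ell(y+x)-\ell(y)+\omega(y)\ge\psi(x)\quad(y\in X,\ \|x\|\le r_1).\tag{10}$$

This is clear if $\omega(y)\ge2L\|x\|$, and in particular if $x=0$. Otherwise let $r_{n+1}\le\|x\|\le r_n$. Then $\omega(y)$ is the infimum of those terms $\omega_m+\|y-u_s\|^2$, with $m=|s|$, that are smaller than $2Lr_n$.

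For such a term, let $s'$ be the cell of level $j:=\min\{m,n+2\}$ containing $s$. By (7), both $y$ and $y+x$ lie in $B_{s'}$. Hence, by (8),

$$\ell(y+x)-\ell(y)+\omega_m\ge-\sigma_M(-x)-\varepsilon_j\|x\|+\omega_m\ge\psi(x).$$

This proves (10).

For $r_{n+1}\le\|x\|\le r_n$ and $|s|=n$, equations (6), (8) and (9) give

$$f_0(u_s+x)+g_0(-u_s)=\psi(x)+\sigma_M(-x)-\sigma_{M_s}(-x).\tag{11}$$

For a suitable $s$ the right side equals $\psi(x)$. We then call $(u_s+x,-u_s)$ a *canonical pair* for $x$. For $x=0$, the canonical pairs are the pairs $(z_k,-z_k)$.

*Step 3: the two modifications.* For each $n$ choose distinct numbers $t_s\in(r_{n+1},2r_{n+1})$, $|s|=n$. Choose a nonincreasing sequence $\eta_n\in(0,r_{n+2}]$ such that $|t_s-t_{s'}|>3\eta_n$ for distinct cells of level $n$. Put $\delta_n:=\varepsilon_n\eta_n$. Then $\delta_{n+1}\le\delta_n/2$ and $\delta_n\le\omega_n/4$.

Call $s$ *marked* if $D_s$ contains an extreme point $q$ of $D$. Such a $q$ is not a norm-interior point of $M$. So the segment $[m_s,q]\subset D_s$ contains a norm-boundary point $\bar m$ of $M$, and $\bar m\in M_s$. Separating from $M$ points outside it that are arbitrarily close to $\bar m$, we find unit vectors $e\in X$ with $\sigma_M(e)-\langle\bar m,e\rangle$ arbitrarily small. Thus we can choose $x_s$ with

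$$\|x_s\|=t_s,\qquad\sigma_M(-x_s)-\sigma_{M_s}(-x_s)<\delta_n/4.\tag{12}$$

For marked $s$, put $\mu_s:=\sigma_{D_s}+6\varepsilon_n\|\cdot\|$. For $(\phi,a)=(f_0,u_s+x_s)$ and for $(\phi,a)=(g_0,-u_s)$, replace $\phi$ on $B(a,\eta_n)$ by

$$\min\{\phi,\ \phi(a)-\delta_n+\mu_s(\cdot-a)\}.$$

We call these balls the *wells* of level $n$. They lie in $B(u_s,3r_{n+1})\subset U_s$ and in $-U_s$, respectively. At a point $y$ of a well, the function is lowered by at most $\delta_n-\varepsilon_n\|y-a\|$. The resulting functions $f_1,g_1$ are therefore Lipschitz on $X$, and $D_s^{6\varepsilon_n}$-Lipschitz on $B_s$ and $-B_s$, respectively, for every cell $s$.

Next let $(N_n)$ be a sequence of integers at least $L$ that takes each such value infinitely often. For every cell $s$, put $\nu_s:=\sigma_{P_s\cap N_n\mathbb B^*}+6\varepsilon_n\|\cdot\|$, and replace $f_1$ on $V_s$ by

$$\max\{f_1,\ f_1(v_s)+\varepsilon_n\rho_n-\nu_s(v_s-\cdot)\}.$$

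Modify $g_1$ on $-V_s$ in the same way, using $Q_s$ and $-v_s$. Denote the results by $f$ and $g$. Since $f_1=f_0$ on $V_s$ and $M_s\subset P_s\cap N_n\mathbb B^*$,

$$0\le f(y)-f_1(y)\le\varepsilon_n(\rho_n-\|y-v_s\|)\quad\text{for }y\in V_s,\tag{13}$$

and similarly for $g$. Thus $f$ and $g$ are continuous. Also, $f$ is $P_s^{6\varepsilon_n}$-Lipschitz on $B_s$, and it is Lipschitz on $X$ if $P$ has bounded range. The corresponding statements hold for $g$.

*Step 4: the subdifferentials of the data.* As $z_k$ is interior to $B_s$ for every $s\ni k$,

$$f^\uparrow(z_k;h)\le\inf_{s\ni k}\big(\sigma_{P_s}(h)+6\varepsilon_n\|h\|\big)=\sigma_{P(k)}(h).$$

Conversely, fix an integer $N\ge L$ and consider cells $s\ni k$ with $N_n=N$. Near $v_s$, the function $f$ equals a constant minus $\nu_s(v_s-\cdot)$. For small $t$, $y=v_s-th$ and $\|v-h\|\le\varepsilon$, we get

$$\frac{f(y+tv)-f(y)}t=\nu_s(h)-\nu_s(h-v)\ge\sigma_{P(k)\cap N\mathbb B^*}(h)-(N+3)\varepsilon .$$

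Since $v_s\to z_k$, this gives $f^\uparrow(z_k;h)\ge\sigma_{P(k)\cap N\mathbb B^*}(h)$. Letting $N\to\infty$ shows that $\partial_Cf(z_k)=P(k)$. In the same way, $\partial_Cg(-z_k)=Q(k)$.

*Step 5: well-posedness.* By (9) and $2\delta_n\le\omega_n/2$, we have $f_1(y)+g_1(-y)\ge\omega(y)/2$ for all $y$. If $L'$ is a Lipschitz constant of $f_1$, then

$$f(z)+g(w)\ge\tfrac12\omega(-w)-L'\|z+w\|.$$

Also $f(z_k)+g(-z_k)=0$. Hence $\varphi$ is finite, $\varphi(0)=0$, $\Pi(0)=Z$, and $\varphi$ is stably well-posed at $0$.

*Step 6: the first-order expansion.* Canonical pairs have not been raised, so $\varphi\le\psi$ on $r_1\mathbb B$.

Suppose that $z$ lies in a well of $f_0$ or $w$ in a well of $g_0$, and let $m$ be the least level of such a well. With $x=z+w$, we claim that

$$\|x\|\le4r_{m+2}\quad\Longrightarrow\quad f(z)+g(w)\ge\psi(x).\tag{14}$$

Indeed, $-w\in B(u_s,4r_{m+1})$ for a cell $s$ of level $m$. By (7) and (9),

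$$f(z)+g(w)\ge\omega_m-L\|x\|-2\delta_m\ge\omega_m/2-L\|x\|\ge L\|x\|\ge\psi(x).$$

If $r_{n+1}\le\|x\|\le r_n$ with $n\ge2$, then (14) applies to all levels $m\le n-2$. Together with (10), this gives

$$\varphi(x)\ge\psi(x)-2\delta_{n-1}\ge\psi(x)-2\varepsilon_{n-1}\|x\|.$$

Consequently,

$$\varphi(x)=-\sigma_M(-x)+o(\|x\|).\tag{15}$$

*Step 7: Lipschitz continuity and the upper bound.* Fix $n$. By (15) and Step 5, there is a neighborhood $O\subset r_1\mathbb B$ of $0$, of diameter at most $R_n/4$, with the following property. For $x\in O$, every sufficiently nearly optimal decomposition $x=z+w$ has $z,-w\in B(c_s,3R_n/4)$ for some cell $s$ of level $n$.

Let $V:=\bigcup_sV_s$. If both $z$ and $-w$ lie in $V$, then neither value has been lowered, so $f(z)+g(w)\ge\psi(x)$ by (10). A canonical pair is then at least as good. We may therefore restrict attention to decompositions with $z\notin V$ or $-w\notin V$.

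Suppose that $z\notin V$; the other case is symmetric. For $x'\in O$, the point $z':=z+x'-x$ lies in $B_s$. We have $f(z)=f_1(z)$, and (13) gives $f(z')\le f_1(z')+\varepsilon_n\|x'-x\|$. Therefore

$$\varphi(x')\le f(z')+g(w)\le f(z)+g(w)+\sigma_D(x'-x)+7\varepsilon_n\|x'-x\|.$$

So $\varphi$ is $D^{7\varepsilon_n}$-Lipschitz near $0$. As $n$ is arbitrary, $\partial_C\varphi(0)\subset D$. Moreover, (15) gives

$$\varphi^\diamond(0;h)=\sup_v\big(\sigma_M(-v)-\sigma_M(-v-h)\big)=\sigma_M(h),$$

that is, $\partial_{MP}\varphi(0)=M$.

*Step 8: the lower bound.* For a marked cell $s$, define

$$\theta(x):=f_0(u_s+x_s)+g_0(-u_s)-2\delta_n+\mu_s(x-x_s).$$

We show that $\varphi=\theta$ near $x_s$. The pair $(u_s+x,-u_s)$ gives $\varphi\le\theta$ on $B(x_s,\eta_n)$. By (11) and (12), $\theta<\psi-\frac32\delta_n$ on a smaller ball about $x_s$.

Let $x$ lie in that ball, so that $\|x\|\le3r_{n+1}$. Suppose that $z+w=x$ and $f(z)+g(w)<\theta(x)$. By (14), no well of level less than $n$ is involved. By (10), the total lowering exceeds $\frac32\delta_n$. Since $\delta_{n+1}\le\delta_n/2$, both values have been strictly lowered in wells of level exactly $n$. Thus

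$$z\in B(u_{s'}+x_{s'},\eta_n),\qquad -w\in B(u_{s''},\eta_n)$$

for some cells $s',s''$ of level $n$. Now $\|u_{s'}-u_{s''}\|\le7r_{n+1}<\rho_n$, so $s'=s''$. Then $\|x-x_{s'}\|\le2\eta_n$, whence $|t_s-t_{s'}|\le3\eta_n$ and $s'=s$. The subadditivity of $\mu_s$ now gives $f(z)+g(w)\ge\theta(x)$, a contradiction.

Hence $D_s\subset\partial_C\varphi(x_s)$. Finally, let $q\in\operatorname{ext}D$. By (a), $q\in P(k)\cap Q(k)$ for some $k$. Every cell $s\ni k$ is then marked, and $q\in\partial_C\varphi(x_s)$. Since $x_s\to0$ and $\varphi$ is Lipschitz near $0$, we get $q\in\partial_C\varphi(0)$. The Krein–Milman theorem yields $D\subset\partial_C\varphi(0)$. □

For Lipschitz data, total disconnectedness is no restriction on the family of subdifferentials.

**Corollary 4.2.** *Let $f,g$ be Lipschitz on $X$, and let $f\Box g$ be finite and well-posed at $x$. Put*

$$\mathcal S:=\{(\partial_Cf(z),\partial_Cg(x-z)):z\in\Pi(x)\}.$$

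*Nonempty weak\* compact convex sets $M\subset D$ satisfy* (2) *if and only if they are the Michel–Penot and Clarke subdifferentials at $0$ of some infimal convolution of two Lipschitz functions that is well-posed at $0$ and has the same family $\mathcal S$ there.*

*Proof.* If such a convolution exists, (2) follows from Lemma 2.2 and Theorem 3.2. Conversely, the compact metric space $\Pi(x)$ is the image of the Cantor set under a continuous map $\pi$. Apply Theorem 4.1 with $P(k)=\partial_Cf(\pi(k))$ and $Q(k)=\partial_Cg(x-\pi(k))$. □

**Remark 4.3.** With a single minimizer, Theorem 4.1 says that every chain $M\subset D\subset P\cap Q$ of the stated types occurs. The theorem does not prescribe the position of $\Pi(0)$ in $X$, and it concerns convolutions that are Lipschitz near the reference point. We do not prove a converse of Theorem 3.4.

## 5. Application to minimal time problems

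Let $\Omega\subset X$ be nonempty and closed. Let $F\subset X$ be closed, bounded and convex, with $0\in\operatorname{int}F$ and Minkowski functional $\rho_F$. The minimal time function

$$T(x):=\inf_{y\in\Omega}\rho_F(y-x)$$

is the infimal convolution of the Lipschitz function $\rho_F(-\cdot)$ and the indicator function of $\Omega$. Denote by $\Pi_\Omega(x)$ the set of points $y\in\Omega$ attaining the infimum. The following statement replaces [7, Theorem 4.7(i), (iii)] for these dynamics.

**Corollary 5.1.** *Let $x\in X$, and let $p$ be an extreme point of $\partial_CT(x)$ or of $\partial_{MP}T(x)$.*

(i) *For every $y\in\Pi_\Omega(x)$, the set $\partial_{MP}T(x)$ meets $N_C(\Omega;y)\cap(-\partial\rho_F(y-x))$.*

(ii) *If $T$ is well-posed at $x$, then $p\in N_C(\Omega;y)\cap(-\partial\rho_F(y-x))$ for some $y\in\Pi_\Omega(x)$.*

(iii) *Even if $\Pi_\Omega(x)=\emptyset$, the point $p$ is the weak\* limit of a bounded net $p_\alpha\in N_C(\Omega;y_\alpha)$, where $y_\alpha\in\Omega$ and $\rho_F(y_\alpha-x)\to T(x)$. Moreover, the distance from $-p_\alpha$ to $\partial\rho_F(y_\alpha-x_\alpha)$ tends to zero for some $x_\alpha\to x$.*

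*Proof.* Hypothesis (H) holds. Apply Lemma 2.2 and assertions (iii), (iv) and (i) of Theorem 3.2, respectively. □
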